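\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\FT}{\mathrm{FT}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\sGB}{s_{\mathrm{GB}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}

\title{\bf Minimax Knowledge Transfer across Principal Component Analysis Studies without an Identifiable Shared Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
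\maketitle

\begin{abstract}
We study the estimation of a target principal subspace when a part of it is approximately shared with several source studies. The guarantee of Li, Qin, He, Zhou and Zhang (2024) for this problem requires the shared subspace to be identifiable with a constant gap. It also imposes two conditions on the target covariance matrix, and it explains the gain from transfer by an enlarged eigenvalue gap. We show that all three conditions can be dropped, and that the gain is governed by a different quantity: the smallest nonzero eigenvalue of the sum of a target information matrix and a source precision matrix. A fine-tuning step built on this matrix improves the earlier bound for general sub-Gaussian data, adapts to the unknown distance between sources and target, and never has a worse rate than target-only PCA. When the sources cannot identify the shared subspace, we run the same step inside a low-dimensional working subspace. Under white noise, the entire price of non-identifiability is then a term that does not grow with the dimension. For Gaussian spiked models we prove a lower bound for every fixed target signal matrix and every identifiability gap from zero up to a constant. It matches the upper bound whenever the second-order bias from averaging the source projectors is negligible. With unknown informative sources, a tuning-free version of the method needs no separation condition.
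\end{abstract}

\section{Introduction}\label{sec:intro}

A study with few observations can often be improved by other datasets that record the same variables. For supervised tasks, the size of this improvement is described by minimax rates in a number of models; see \citet{li2022transfer} for linear regression. The usual procedure first pools the related datasets and then corrects the result with the target data.

For principal component analysis (PCA), the optimal rates in a single spiked model are well understood \citep{cai2013sparse}, and \citet{fan2019distributed} treat many datasets with a common principal subspace. Less is known when only a part of the subspace is common. \citet{li2024knowledge} introduced a transfer learning framework for this case and proved an upper bound for a two-step estimator. This article improves their main theorem and determines the optimal rate in their framework, in the range of parameters specified below.

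\subsection{Knowledge transfer framework}

Study $0$ is the target and studies $k\in[K]$ are the sources. Study $k$ has $n_k$ observations in $\mathbb{R}^p$, covariance matrix $\Sigma_k^*$ and sample covariance matrix $\hat\Sigma_k$. Let $P_k^*$ and $\tilde P_k$ project onto the leading $r_k$ eigenvectors of $\Sigma_k^*$ and $\hat\Sigma_k$. The aim is to estimate $P_0^*$. For the target, and for $k$ in a nonempty set $\cI\subseteq[K]$ of informative sources, there is an orthogonal decomposition $P_k^*=P_k^\s+P_k^\p$ into a shared part of rank $r_\s\ge1$ and a private part, with
\begin{equation}\label{eq:h}
\|P_k^\s-P_0^\s\|_F\le h,\qquad k\in\cI .
\end{equation}
The shared part need not be spanned by eigenvectors.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma_0^*$, and put
\[
\mu=\lambda_{r_0+1},\quad
\delta_k=\lambda_{r_k}(\Sigma_k^*)-\lambda_{r_k+1}(\Sigma_k^*),\quad
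\delta_\p=\lambda_{r_0-r_\s}(P_0^\p\Sigma_0^*P_0^\p)-\mu,\quad
\eta=\|P_0^\p\Sigma_0^*P_0^\s\|,
\]
with $\delta_\p=\infty$ if $r_\s=r_0$. The effective sample sizes and the source weights are
\[
\tilde n_k=\frac{n_k\delta_k^2}{r_k\|\Sigma_k^*\|\tr\Sigma_k^*},\qquad
\tilde N=\sum_{k\in\cI}\tilde n_k,\qquad w_k=\frac{\tilde n_k}{\tilde N}.
\]
\citet{li2024knowledge} estimate $P_0^\s$ from a weighted average of the $\tilde P_k$, a method they call the Grassmannian barycenter (GB). They project this estimate out of the target data and apply PCA to what remains. For bounded ranks, their Theorem 1 bounds the Frobenius error by
\begin{equation}\label{eq:old}
O_p\Big(\frac{\delta_0}{\delta_\p}\tilde n_0^{-1/2}+\sGB\Big),\qquad
\sGB=(\tilde n_0+\tilde N)^{-1/2}+\frac{|\cI|+1}{\tilde n_0+\tilde N}+h .
\end{equation}
It assumes that, for a constant $g_0>0$,
\begin{equation}\label{eq:oldid}
\Big\|\sum_{k\in\{0\}\cup\cI}\tilde n_kP_k^\p\Big\|\le(1-g_0)(\tilde n_0+\tilde N),
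\end{equation}
and that
\begin{equation}\label{eq:oldside}
\eta/\delta_\p+(\lambda_1/\delta_\p)^2\sGB=O(1),\qquad \lambda_1\sGB=o(\delta_\p).
\end{equation}
This result leaves three questions open.
\begin{itemize}
\item Is identifiability needed? Suppose there is one source and it has a private direction. Then \eqref{eq:oldid} forces $\tilde n_1\lesssim\tilde n_0$, and \eqref{eq:old} is no better than the target-only bound $\tilde n_0^{-1/2}$. The same happens with many sources if their private parts have a common direction. Yet $P_0^*$ itself is always identifiable.
\item Does $\delta_\p$ measure the gain correctly? Projecting out the shared coordinates discards their covariance with the private ones. Also, \eqref{eq:old} and \eqref{eq:oldside} get worse when the strongest target component is made stronger.
\item Can one adapt to $h$? The bound \eqref{eq:old} exceeds the target-only bound when $h\gg\tilde n_0^{-1/2}$.
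\end{itemize}

\subsection{Closely related works and our contributions}

One line of work assumes that entire principal subspaces are close. \citet{hendy2024tl} add a multiple of a source projector to the target covariance matrix. For matrix denoising, \citet{ma2026transfer} prove minimax optimality of this penalty under suitable conditions, with equal ranks and with singular values of a common order within each study. \citet{liu2026robust} give adaptive and robust rates for multi-task PCA. If the target has a private direction orthogonal to the sources, the distance between entire subspaces is of order one, and bounds based on that distance show no gain in rate.

A second line estimates the shared subspace itself. \citet{shi2024personalized} use a misalignment condition of the type \eqref{eq:oldid}. \citet{yang2025estimating} find the first-order dependence on misalignment in matrix denoising, and \citet{song2026bias} obtain the minimax rate for two views. These rates necessarily deteriorate as the private subspaces become aligned. \citet{yoon2026joint} analyze two spiked covariance matrices in the proportional regime. They assume that the shared subspace is spanned by eigenvectors, that all spikes are supercritical, and that the private subspaces are separated. \citet{he2025transpca} use auxiliary panels to estimate weak factors. \citet{seong2026augmented} shrink sample eigenvectors towards an auxiliary subspace augmented by other sample eigenvectors, also in the proportional regime.

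Our bounds are expressed through one function. Let $\phi_m(\lambda)=(\lambda-m)^2/\lambda$ for $\lambda>m$ and $\phi_m(\lambda)=0$ otherwise. For $x,y\in(0,\infty]$ define
\begin{equation}\label{eq:R}
A=\phi_\mu(\Sigma_0^*),\qquad
\cR(x,y)=\Big[\lambda_{r_0}\Big(P_0^*+\frac{A}{x^2}+\frac{P_0^\s}{y^2}\Big)\Big]^{-1/2}.
\end{equation}
In the Gaussian spiked model, $A/\mu$ is the Fisher information of one observation for tilting the principal subspace towards a given noise direction. The argument $x$ is the noise level of the target, and $y$ is the accuracy supplied by the sources.

Theorem \ref{theo:ft} gives a bound of the form \eqref{eq:R} without \eqref{eq:oldside} and without knowledge of $h$. It implies \eqref{eq:old}, and it can give consistency where PCA on the projected data is inconsistent. Theorem \ref{theo:main} shows that the gain from transfer survives without \eqref{eq:oldid}. Theorem \ref{theo:lower} is the matching lower bound. Together they show that in the Gaussian spiked model with unit noise, and with identifiability gap $g\ge0$ among the sources, the minimax rate is
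\begin{equation}\label{eq:Psi}
\Psi=\cR\Big(\sqrt{\frac p{n_0}},\;h+\frac1{\sqrt{\tilde N}}\Big)
+\cR\Big(\frac1{\sqrt{n_0}},\;\frac{h+(p\tilde N)^{-1/2}}{\sqrt g}\Big).
\end{equation}
This holds for each fixed target signal matrix, under the conditions of Theorem \ref{theo:lower}, which include a limit on the number of sources. The gap $g$ enters only the second term, where the target noise level does not involve $p$. To our knowledge, neither the dependence on the signal matrix nor this limit on the cost of non-identifiability was known.

\subsection{Organization and notations}

Section \ref{sec:meth} describes the estimators, Section \ref{sec:theo} states their properties, and Section \ref{sec:disc} lists what remains open. All proofs are in the supplementary material that follows the references.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, $\ran$ for the range and $\preceq$ for the Loewner order. Functions act on symmetric matrices through their eigenvalues. Projectors are orthogonal, $P^\perp=I-P$, and $P_H$ projects onto the subspace $H$. Ties between eigenvalues may be broken arbitrarily. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $L,r_{\max},c_0$ from Assumption \ref{assum:1} and on $C_0$ from Algorithm \ref{alg:ft}, unless stated otherwise.

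\section{Methodology}\label{sec:meth}

\subsection{Oracle knowledge transfer}\label{sec:okt}

Suppose that $\cI$ is known. As in the theory of \citet{li2024knowledge}, the ranks and the weights $w_k$ are taken as given. We average over the sources only:
\[
\hat W=\sum_{k\in\cI}w_k\tilde P_k .
\]
Let $\hat P^\s\preceq\hat V$ project onto the leading $r_\s$ and the leading $\min(p,2r_{\max})$ eigenvectors of $\hat W$, respectively. Here $r_{\max}$ is a bound on all the ranks.

Algorithm \ref{alg:ft} replaces the projection step of \citet{li2024knowledge}. It estimates $A$ and adds a multiple $\tau$ of a proposed shared projector $\Pi$. If $\ran\Pi$ lies in the target subspace, the sum has rank about $r_0$ for every $\tau$. If not, an extra eigenvalue appears as $\tau$ grows, and we stop when it reaches the noise level.

\begin{algorithm}[ht]
\caption{Information-weighted fine-tuning, $\FT(\hat\Sigma,\Pi)$.}\label{alg:ft}
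\begin{algorithmic}[1]
\REQUIRE a sample covariance matrix $\hat\Sigma$ from $n$ observations; $r_0$; a projector $\Pi$ of rank $q\le r_0$; a confidence parameter $t\ge1$; a constant $C_0$.
\STATE information step: set $\hat\mu=\lambda_{r_0+1}(\hat\Sigma)$, $\hat A=\phi_{\hat\mu}(\hat\Sigma)$ and $\hat\nu^2=\{\sum_{j>r_0}\lambda_j(\hat\Sigma)+t\hat\mu\}/n$;
\STATE weighting step: set $\hat\tau=\sup\{\tau\ge0:\lambda_{r_0+1}(\hat A+\tau\Pi)\le C_0\hat\nu^2\}$;
\STATE if $\hat\tau<\infty$, return the projector onto the leading $r_0$ eigenvectors of $\hat A+\hat\tau\Pi$;
\STATE if $\hat\tau=\infty$, return $\Pi$ plus the projector onto the leading $r_0-q$ eigenvectors of the compression of $\hat A$ to $\ran\Pi^\perp$.
\end{algorithmic}
\end{algorithm}

Adding a weighted projector is the device of \citet{hendy2024tl} and \citet{ma2026transfer}; here it is added to $\hat A$ and not to $\hat\Sigma$. \citet{song2026bias} use a related reweighting of sample directions for bias correction. The choice of $\hat\tau$ is a form of the discrepancy principle \citep{morozov1966}. The eigenvalue in the weighting step is monotone in $\tau$, and after the first step all computations take place in dimension at most $2r_0$.

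Our first estimator is $\check P_0=\FT(\hat\Sigma_0,\hat P^\s)$. It gains from the sources when $\hat P^\s$ is accurate, which requires identifiability. Without identifiability the sources are still useful. Since $\tr\hat W\le r_{\max}$, at most $2r_{\max}$ eigenvalues of $\hat W$ reach $1/2$. Every shared direction is nearly fixed by $\hat W$, so it nearly lies in $\ran\hat V$. The target data only have to decide which directions of this small space are relevant. Algorithm \ref{alg:main} makes that decision with fresh observations.

\begin{algorithm}[ht]
\caption{Knowledge transfer within a working subspace.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE the target sample; $r_0$; projectors $\Pi\preceq V$ computed from the sources; $t$; $C_0$.
\STATE splitting step: divide the target sample into halves, with sample covariance matrices $\hat\Sigma^{(1)}$ and $\hat\Sigma^{(2)}$;
\STATE reduction step: let $H$ be spanned by $\ran V$ and the leading $r_0$ eigenvectors of $\hat\Sigma^{(1)}$;
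\STATE fine-tuning step: return $\FT(P_H\hat\Sigma^{(2)}P_H,\Pi)$, computed within $H$ (return $P_H$ if $\dim H=r_0$).
\end{algorithmic}
\end{algorithm}

Our second estimator, $\hat P_0$, is the output of Algorithm \ref{alg:main} with $V=\hat V$ and $\Pi=\hat P^\s$. Compression to $H$ is the Rayleigh--Ritz method of numerical linear algebra \citep{saad2011}. The space $H$ resembles the augmented subspaces of \citet{seong2026augmented}.

\subsection{Unknown informative sources}\label{sec:nokt}

If $\cI$ is unknown, let $V$ project onto $\sum_{k\in[K]}\ran\tilde P_k$ and take $\Pi=0$. The last step of Algorithm \ref{alg:main} is then ordinary PCA within $H$. We call the result $\bar P_0$. It uses no weights, no threshold, and no knowledge of $r_\s$ or $h$. An irrelevant source only adds a few dimensions to $H$.

\section{Statistical Theory}\label{sec:theo}

\begin{assumption}[Classical PCA setup]\label{assum:1}
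The datasets are independent. For $k\in\{0\}\cup\cI$, the observations $x_{k,i}$ are i.i.d.\ and centered, $\hat\Sigma_k=n_k^{-1}\sum_ix_{k,i}x_{k,i}^\top$, and $\|\langle x_{k,i},v\rangle\|_{\psi_2}\le L(v^\top\Sigma_k^*v)^{1/2}$ for all $v$. Also $r_k\le r_{\max}$ and $\delta_k>0$. The sources satisfy $n_k\ge c_0\tr\Sigma_k^*/\|\Sigma_k^*\|$, and $\Sigma_0^*$ is positive definite.
\end{assumption}

Unlike \citet{li2024knowledge}, we do not require $n_0$ to exceed the effective rank of $\Sigma_0^*$. Positive definiteness only excludes degenerate cases: Theorem \ref{theo:ft} uses just $\mu>0$, and $\mu=0$ means that there is no noise. Define
\[
\nu^2=\frac{\sum_{j>r_0}\lambda_j+t\mu}{n_0},\qquad
\sigma^2=\frac{t\mu}{n_0},\qquad
\ell(\delta)=\frac{\sqrt{\mu+\delta}}{\delta},\quad \ell(\infty)=0 .
\]
Thus $\nu$ is the target noise level in the full space and $\sigma$ is its level in a space of bounded dimension. The target-only rate is $\nu\ell(\delta_0)$. The next lemma relates $\cR$ to eigenvalue gaps.

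\begin{lemma}[The rate function]\label{lem:R}
$\cR$ is nondecreasing in each argument, and $\cR(ax,ay)\le a\cR(x,y)$ for $a\ge1$. Moreover,
\begin{equation}\label{eq:Rbound}
\cR(x,y)\le\min\big\{1,\;x\ell(\delta_0),\;x\ell(\delta_\p)+(1+\eta/\delta_\p)y\big\}.
\end{equation}
If $\eta=0$, then $\cR(x,y)\asymp\min[1,\,x\ell(\delta_\p)+\min\{y,x\ell(\delta_0)\}]$.
\end{lemma}

\subsection{Oracle knowledge transfer}\label{sec:tokt}

\begin{assumption}[Informative sources]\label{assum:2}
Condition \eqref{eq:h} holds, and $\|\sum_{k\in\cI}w_kP_k^\p\|\le1-g$ for some $g\in[0,1]$.
\end{assumption}

The value $g=0$ is allowed, and then the second requirement always holds. The estimators use neither $h$ nor $g$. Let $\pe=\min_{k\in\cI}\tr\Sigma_k^*/\lambda_{r_k+1}(\Sigma_k^*)\ge1$, and set
\[
s=\frac1{\sqrt{\tilde N}}+h+\frac{|\cI|}{\tilde N},\qquad
s_g=\frac1{\sqrt{\tilde N}}+\frac{h+(\pe\tilde N)^{-1/2}}{\sqrt g}+\frac{|\cI|}{g\tilde N},
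\]
with $s_g=\infty$ when $g=0$.

\begin{lemma}[Accuracy of the source step]\label{lem:src}
Under Assumptions \ref{assum:1} and \ref{assum:2},
\[
\E\|\hat V^\perp P_0^\s\|\le2\,\E\|(I-\hat W)P_0^\s\|\lesssim s,\qquad
\E\|\hat P^\s-P_0^\s\|\lesssim s_g .
\]
\end{lemma}

For $h=0$, the second bound is a covariance analogue of the bound of \citet{yang2025estimating}. In what follows, $C_0$ and $C_1$ are sufficiently large constants that depend only on $L$ and $r_{\max}$.

\begin{theorem}[Information-weighted fine-tuning]\label{theo:ft}
Let Assumption \ref{assum:1} hold and $1\le t\le n_0/C_1$. With probability at least $1-3e^{-t}$, for all projectors $\Pi$ of rank at most $r_0$ and all $y\in(0,\infty]$ with $y\ge\|\Pi-P_0^\s\|$,
\[
\|\FT(\hat\Sigma_0,\Pi)-P_0^*\|_F\le C\,\cR(\nu,y).
\]
If Assumption \ref{assum:2} also holds, then for every $\alpha\in(0,1)$, with probability at least $1-3e^{-t}-\alpha$,
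\[
\|\check P_0-P_0^*\|_F\le C\alpha^{-1}\cR(\nu,s_g).
\]
\end{theorem}

The first statement applies to any estimator of the shared subspace, even one that uses the target data. Any improvement on the GB step therefore carries over to $P_0^*$.

\begin{corollary}[Comparison with \eqref{eq:old}]\label{cor:old}
Suppose that \eqref{eq:oldid} holds and $t\lesssim\tr\Sigma_0^*/\mu$. Take $g$ as large as Assumption \ref{assum:2} permits. With constants that also depend on $g_0$,
\[
\cR(\nu,s_g)\lesssim\min\big\{\nu\ell(\delta_0),\;\nu\ell(\delta_\p)+(1+\eta/\delta_\p)\sGB\big\},
\]
where $\nu\ell(\delta_0)\lesssim\tilde n_0^{-1/2}$ and $\nu\ell(\delta_\p)\lesssim(\delta_0/\delta_\p)\tilde n_0^{-1/2}$.
\end{corollary}

Under the conditions of \citet{li2024knowledge}, a fixed $t$ thus gives \eqref{eq:old} at any prescribed confidence level. If $\tr\Sigma_0^*/\mu\to\infty$, a slowly diverging $t$ gives it in the $O_p$ sense. The conditions on $\lambda_1$ in \eqref{eq:oldside} have disappeared, and the private term $\nu\ell(\delta_\p)$ involves no condition number.

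The improvement also concerns the estimator itself. Take Gaussian data with $\Sigma_0^*=I+U_0MU_0^\top$, where $U_0$ consists of one shared and one private unit vector, and
\[
M=\begin{pmatrix}1&\sqrt\epsilon/2\\ \sqrt\epsilon/2&\epsilon\end{pmatrix},\qquad \epsilon=\sqrt{p/n_0}\to0,\qquad s_g\le\epsilon .
\]
Even if the shared direction is projected out exactly, what remains is a spiked model with spike $\sqrt{p/n_0}$, in which consistent estimation is impossible \citep{cai2013sparse}. On the other hand, $A\succeq U_0M^2U_0^\top/3$, and every $v\in\mathbb{R}^2$ satisfies $\sqrt\epsilon|v_2|/2\le\|Mv\|+|v_1|$. For fixed $t$ this gives $\cR(\nu,s_g)\lesssim\sqrt\epsilon=(p/n_0)^{1/4}$. Here $\eta/\delta_\p\to\infty$, and it is the coupling excluded by \eqref{eq:oldside} that makes the private direction estimable.

We now turn to small or zero $g$. The spread of the noise eigenvalues relative to the gap is
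\[
\omega=(\mu-\lambda_p)/\delta_0 .
\]
It is zero under white noise, whatever the gap. It is bounded for any noise spectrum if $\delta_0\gtrsim\mu$.

\begin{theorem}[Knowledge transfer without identifiability]\label{theo:main}
Let Assumptions \ref{assum:1} and \ref{assum:2} hold and $1\le t\le n_0/C_1$. Put $\beta=\sqrt\omega\,\cR(\nu,s)$. For every $\alpha\in(0,1)$, with probability at least $1-6e^{-t}-\alpha$,
\begin{equation}\label{eq:main}
\|\hat P_0-P_0^*\|_F\le C\alpha^{-1}\big\{\cR(\nu,s)+\beta+\cR(\sigma,s_g+\beta)\big\}.
\end{equation}
\end{theorem}

If $\omega$ and $\eta/\delta_\p$ are bounded, Lemma \ref{lem:R} shows that the rate in \eqref{eq:main} is at most of order
\[
\min\{\nu\ell(\delta_0),\;\nu\ell(\delta_\p)+s\}
+\min\Big\{s_g,\;\frac1{\delta_0}\sqrt{\frac{t\mu\lambda_{r_0}}{n_0}}\Big\}.
\]
The first term does not involve $g$. The second is bounded independently of both $g$ and $p$. For example, take unit white noise, $p=n_0$, a shared spike of size $1$, a private spike of size $p$, and $\eta=0$. The target data alone do not allow consistent estimation. Add one source that has a private direction of its own, with $h=0$ and $\tilde n_1\ge n_0$. Condition \eqref{eq:oldid} fails, but $\hat P_0$ converges at the rate $n_0^{-1/2}$.

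\subsubsection{Minimax lower bounds}

Fix the sample sizes, ranks with $r_\s<r_k\le r_{\max}$ for $k\in\cI$, numbers $\theta_k\in(0,p]$, and an arbitrary positive definite $r_0\times r_0$ matrix $M$. Let $\Theta(M,h,g)$ consist of the Gaussian models that satisfy Assumption \ref{assum:2} and have
\[
\Sigma_0^*=I+U_0MU_0^\top,\qquad \Sigma_k^*=I+\theta_kP_k^*\quad(k\in\cI).
\]
Here $U_0$ has orthonormal columns, the first $r_\s$ of which span $\ran P_0^\s$. The $\tilde n_k$ and the function $\cR$ are constant over this class.

\begin{theorem}[Minimax rate]\label{theo:lower}
Let $p$ exceed a constant depending on $r_{\max}$. Suppose either that $g=0$, or that $0<g\le1/18$ and $\max_kw_k\le2/3$. For every $M\succ0$ and $h\ge0$, with $\Psi$ as in \eqref{eq:Psi},
\[
\inf_{\hat P}\sup_{\Theta(M,h,g)}\Prob\big(\|\hat P-P_0^*\|_F\ge c\Psi\big)\ge\tfrac14 .
\]
Conversely, suppose that Assumption \ref{assum:1} holds, $n_0\ge5C_1$, and
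\begin{equation}\label{eq:K}
\frac{|\cI|}{\tilde N}\lesssim
\begin{cases}
\tilde N^{-1/2}+h,&g=0,\\
g\tilde N^{-1/2}+\sqrt g\,\{h+(p\tilde N)^{-1/2}\},&g>0 .
\end{cases}
\end{equation}
Then $\hat P_0$ with $t=5$ satisfies $\sup_{\Theta(M,h,g)}\Prob(\|\hat P_0-P_0^*\|_F\ge C\Psi)\le1/8$.
\end{theorem}

The constants do not depend on $M$, $h$ or $g$, and neither does the estimator. For $g=0$ or $g\asymp1$, condition \eqref{eq:K} holds whenever $|\cI|\lesssim\tilde N^{1/2}$.

For general noise, $\beta$ cannot be deleted from \eqref{eq:main}, whichever estimator is used.

\begin{proposition}[The noise spread matters]\label{prop:omega}
Let $p=n_0=n\to\infty$, $r_0=r_\s=1$, $h=2n^{-3/20}$, and let $t$ be fixed. Suppose there is one source, whose two-dimensional principal subspace is known exactly. There is a family of Gaussian targets satisfying \eqref{eq:h} with
\[
\omega\asymp n^{1/5},\qquad \cR(\nu,h)\asymp n^{-3/20},\qquad \cR(\sigma,\infty)\asymp n^{-1/10},
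\]
such that every estimator has, for some member of the family, error at least $cn^{-1/20}\asymp\sqrt\omega\,\cR(\nu,h)$ with probability at least $1/4$.
\end{proposition}

\subsection{Non-oracle knowledge transfer}

\begin{theorem}[Non-oracle knowledge transfer]\label{theo:nora}
Suppose that all $K$ sources are independent of the target and have $r_k\le r_{\max}$. Let $\cI$ be any set for which Assumption \ref{assum:1} and \eqref{eq:h} hold. For $1\le t\le n_0/C_1$ and $\alpha\in(0,1)$, with probability at least $1-6e^{-t}-\alpha$,
\[
\|\bar P_0-P_0^*\|_F\le C\alpha^{-1}(1+\sqrt\omega)\,\cR(\nu,s)+\frac C{\delta_0}\sqrt{\frac{(K+t)\mu\lambda_{r_0}}{n_0}} .
\]
\end{theorem}

Nothing else is assumed about the sources outside $\cI$. Theorem 2 of \citet{li2024knowledge} requires them to be separated from the target, and it concludes that the oracle estimator is a local maximum of a non-convex criterion. Theorem \ref{theo:nora} bounds the error of an explicit estimator. Under white noise its last term is the target-only rate with $p$ replaced by $K+t$, so the result is useful when $K\ll p$.

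\section{Discussion}\label{sec:disc}

The sources need only confine the shared directions to a low-dimensional space, and the gain from transfer is then determined by the matrix in \eqref{eq:R}. Several problems remain. First, we keep the GB step and hence its bias $|\cI|/\tilde N$, and we claim no optimality outside \eqref{eq:K}. The results of \citet{song2026bias} suggest that a second-order term enters the minimax rate for small $g$. Second, Proposition \ref{prop:omega} does not determine the minimax rate for every noise spectrum. Third, we treat the ranks as known and bounded. Finally, the article is theoretical, and the practical calibration of $C_0$ has not been studied.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

We abbreviate $\Sigma=\Sigma_0^*$, $r=r_0$, $P=P_0^*$, $Q=P^\perp$ and $P^\s=P_0^\s$. The eigenvectors of $\Sigma$ are $u_1,\dots,u_p$.

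\section{Useful Results}

\begin{proposition}[From Theorem 9 of \citealp{koltchinskii2017}]\label{prop:KL}
Let $\hat\Gamma$ be the sample covariance matrix of $n$ i.i.d.\ centered vectors with covariance $\Gamma$ that are sub-Gaussian as in Assumption \ref{assum:1}. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\hat\Gamma-\Gamma\|\le C\big(\sqrt{\|\Gamma\|q}+q\big),\qquad q=(\tr\Gamma+t\|\Gamma\|)/n .
\]
\end{proposition}

Linear images of the observations are sub-Gaussian with the same $L$, so the proposition applies to them too.

\begin{proposition}[From Lemma 2 of \citealp{fan2019distributed}]\label{prop:fan}
Let $\Gamma$ be symmetric with ordered eigenpairs $(\gamma_i,v_i)$ and $\gamma_m>\gamma_{m+1}$. For symmetric $E$, put
\[
\varepsilon=\frac{\|E\|}{\gamma_m-\gamma_{m+1}},\qquad
X=\sum_{i\le m<j}\frac{v_j^\top Ev_i}{\gamma_i-\gamma_j}\,v_jv_i^\top .
\]
Then $\|X\|_F\le\sqrt m\,\varepsilon$. The leading rank-$m$ projectors of $\Gamma+E$ and $\Gamma$ differ by $X+X^\top+R$, where $\|R\|_F\le24\sqrt m\,\varepsilon^2$ if $\varepsilon\le1/10$.
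\end{proposition}

Since $\|R\|\le1+2\sqrt m\,\varepsilon$ always, we have $\|R\|\lesssim\varepsilon^2$ for every $\varepsilon$ when $m\le r_{\max}$.

For projectors of equal rank, $\|P_1-P_2\|=\|P_1^\perp P_2\|$ and $\|P_1-P_2\|_F=\sqrt2\|P_1^\perp P_2\|_F$. As ranks are bounded, it suffices to prove the upper bounds in operator norm. If $G\succeq0$ has the same range as a rank-$r$ projector $P_2$, then $G\succeq\lambda_r(G)P_2$. Hence, for any projector $P_1$,
\begin{equation}\label{eq:basic}
\|P_1^\perp P_2\|^2\le\|P_1^\perp GP_1^\perp\|/\lambda_r(G).
\end{equation}

\section{Proof of Lemma \ref{lem:R}}

Monotonicity and scaling follow from the definition. The first two bounds in \eqref{eq:Rbound} follow from the definition and $A\succeq\ell(\delta_0)^{-2}P$.

For the third, let $v=v_\s+v_\p$ be a unit vector in $\ran P$, split into its shared and private parts. Suppose $v_\p\ne0$ and put $\delta=v_\p^\top(\Sigma-\mu I)v_\p/\|v_\p\|^2\ge\delta_\p$. By the Cauchy--Schwarz inequality,
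\[
\delta\|v_\p\|^2-\eta\|v_\p\|\|v_\s\|\le v_\p^\top(\Sigma-\mu I)v\le\sqrt{\mu+\delta}\,\|v_\p\|\,\|A^{1/2}v\| .
\]
Since $\ell$ is decreasing, $\|v_\p\|\le\ell(\delta_\p)\|A^{1/2}v\|+(\eta/\delta_\p)\|v_\s\|$. This is also true if $v_\p=0$. Therefore
\[
1\le\|v_\p\|+\|v_\s\|\le\{x\ell(\delta_\p)+(1+\eta/\delta_\p)y\}\,\{v^\top(A/x^2+P^\s/y^2)v\}^{1/2},
\]
which proves \eqref{eq:Rbound}.

If $\eta=0$, the matrix in \eqref{eq:R} is block diagonal. With $\delta_\s=\lambda_{r_\s}(P^\s\Sigma P^\s)-\mu$, we get
\[
\cR(x,y)\asymp\min[1,\,x\ell(\delta_\p)+\min\{y,x\ell(\delta_\s)\}].
\]
As $\delta_0=\min(\delta_\s,\delta_\p)$, replacing $\delta_\s$ by $\delta_0$ changes this by a factor of at most two. \qed

\section{Proof of Lemma \ref{lem:src}}

Let $Q_k=I-P_k^*$, $B=\sum_kw_kQ_k$ and $\hat B=I-\hat W\succeq0$. Apply Proposition \ref{prop:fan} to each source, obtaining $\varepsilon_k$, $X_k$ and $R_k$. Then
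\[
\hat B=B-X-X^\top-R,\qquad X=\sum_kw_kX_k,\quad R=\sum_kw_kR_k .
\]
The $X_k$ are independent and centered. Integrating the bound of Proposition \ref{prop:KL} gives $\E\varepsilon_k^2\lesssim1/\tilde n_k$. So $x=\|X\|_F$ and $b=\|R\|$ satisfy
\begin{equation}\label{eq:xb}
\E x^2\lesssim1/\tilde N,\qquad \E b\lesssim|\cI|/\tilde N .
\end{equation}
By \eqref{eq:h}, $\|Q_kP^\s\|\le h$, and hence $\|\hat BP^\s\|\le h+2x+b$. Since $\tr\hat W\le r_{\max}$, the eigenvalues of $\hat B$ on its invariant subspace $\ran\hat V^\perp$ are at least $1/2$. Thus $\|\hat V^\perp P^\s\|\le2\|\hat BP^\s\|$, which proves the first claim.

For the second claim let $g>0$. We first bound $X$ on the directions where $B$ is small. Let $(\gamma_i,v_i)$ be the eigenpairs of $\Sigma_k^*$, and fix a vector $v$. The coordinates of $X_k^\top v$ are $z_i^\top(\hat\Sigma_k-\Sigma_k^*)v_i$ for $i\le r_k$, where $z_i=\sum_{j>r_k}v_jv_j^\top v/(\gamma_i-\gamma_j)$. By the sub-Gaussian fourth moment bound, each has variance at most
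\[
\frac{C\gamma_i\,z_i^\top\Sigma_k^*z_i}{n_k}
\le\frac{C\gamma_1\gamma_{r_k+1}}{n_k\delta_k^2}\|Q_kv\|^2
\le\frac{C\|Q_kv\|^2}{\pe\tilde n_k}.
\]
Consequently $\E\|X^\top v\|^2\lesssim v^\top Bv/(\pe\tilde N)$, and $X^\top v=0$ if $Bv=0$. Define $y^2=\sum\|X^\top v\|^2/(v^\top Bv)$, where the sum runs over an orthonormal eigenbasis for the eigenvalues of $B$ in $(0,1/2]$. There are at most $2r_{\max}$ terms because $\tr(I-B)\le r_{\max}$. Hence $\E y^2\lesssim1/(\pe\tilde N)$. In view of \eqref{eq:xb}, it remains to prove the deterministic bound
\begin{equation}\label{eq:Delta}
\|\hat P^\s-P^\s\|\lesssim\Delta:=x+(h+y)/\sqrt g+(x^2+b)/g .
\end{equation}
We may assume that $\Delta$ is below a small constant.

On $\ran P^\s$ the quadratic form of $B$ is at most $h^2\|v\|^2$. On the orthogonal complement, $\|P_k^\s v\|\le h\|v\|$, so the form is at least $(g-h^2)\|v\|^2\ge g\|v\|^2/2$. Thus $B$ has $r_\s$ eigenvalues in $[0,h^2]$, and the others are at least $g/2$. Let $J_0,J_1,J_2$ be its spectral projectors for $[0,h^2]$, $[g/2,1/2]$ and $(1/2,1]$. Then $\|J_0^\perp P^\s\|^2\le2h^2/g$. By the definition of $y$,
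\[
\|X^\top v\|\le y\|B^{1/2}v\|\quad\text{for }v\in\ran(J_0+J_1).
\]

Let $v$ be a unit eigenvector of $\hat B$ for one of its $r_\s$ smallest eigenvalues, say $\theta$. Testing $\hat B$ on $\ran J_0$ gives $0\le\theta\le h^2+2hy+b\le g/4$. We have
\[
(B-\theta I)v=(X+X^\top+R)v .
\]
Applying $J_2$ gives $\|J_2v\|\le4(2x+b)$. Put $e=\|B^{1/2}J_1v\|$. On $\ran J_1$ we have $B-\theta I\succeq B/2$, so applying $B^{-1/2}J_1$ gives
\[
e/2\le y+\sqrt{2/g}\,(\|X^\top v\|+b)
\le y+\sqrt{2/g}\,\{y(h+e)+4x(2x+b)+b\}.
\]
Since $\Delta$ is small, it follows that $e\lesssim y+(x^2+b)/\sqrt g$. Therefore $\|J_0^\perp v\|\le\sqrt{2/g}\,e+\|J_2v\|\lesssim\Delta$. Summing over the $r_\s$ eigenvectors gives $\|\hat P^\s-J_0\|\lesssim\Delta$, and \eqref{eq:Delta} follows. \qed

\section{Proof of Theorem \ref{theo:ft}}

In this section $n=n_0$ and $\hat\Sigma=\hat\Sigma_0$. The main step compares $\hat A$ with $A$ in the Loewner order. It needs no lower bound on the gap, so some or all of the target components may be undetectable. Its proof scales the perturbation by the eigenvalues, as in relative perturbation theory \citep{jirak2018}.

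\begin{lemma}[Estimated information]\label{lem:info}
If $1\le t\le n/C_1$, then with probability at least $1-3e^{-t}$,
\[
\text{\rm(a)}\ \ \hat\nu\asymp\nu,\qquad
\text{\rm(b)}\ \ \|Q\hat AQ\|\le C\nu^2,\qquad
\text{\rm(c)}\ \ A\preceq C(\hat A+\nu^2I).
\]
The constants depend only on $L$ and $r_{\max}$.
\end{lemma}

\begin{lemma}[Output of the fine-tuning step]\label{lem:ft}
On the event of Lemma \ref{lem:info}, for every projector $\Pi$ of rank at most $r$, the output $\hat P=\FT(\hat\Sigma,\Pi)$ satisfies
\[
\|\hat P^\perp A\hat P^\perp\|\le C\nu^2,\qquad \|\hat P^\perp\Pi\|\le C\|Q\Pi\| .
\]
\end{lemma}

Given these lemmas, let $y\ge\|\Pi-P^\s\|$. Then $\|Q\Pi\|\le y$, so $\|\hat P^\perp P^\s\|\le\|\hat P^\perp\Pi\|+y\le Cy$. For $G=P+A/\nu^2+P^\s/y^2$ we obtain $\|\hat P^\perp G\hat P^\perp\|\le C$. Now \eqref{eq:basic} gives the first statement of the theorem. The second follows from Lemma \ref{lem:src}, Markov's inequality and the scaling property in Lemma \ref{lem:R}. \qed

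\subsection{Proof of Lemma \ref{lem:info}}

Let $E=\hat\Sigma-\Sigma$, $T=\sum_{j>r}\lambda_j$ and $a^2=\mu+\nu^2$. Note that $\nu\le a$ and $ta^2/n\le2\nu^2$. We claim that with probability at least $1-3e^{-t}$,
\begin{gather}
|v^\top Ew|\le C\sqrt{t/n}\,\|\Sigma^{1/2}v\|\|\Sigma^{1/2}w\|\quad\text{for }v,w\in\spn(u_1,\dots,u_{r+1}),\label{eq:E1}\\
\|QEPv\|\le C\nu\|\Sigma^{1/2}Pv\|\quad\text{for all }v,\qquad \|QEQ\|\le Ca\nu,\label{eq:E2}\\
T/2\le\tr(Q\hat\Sigma)\le2T.\label{eq:E3}
\end{gather}
Let $x$ denote one target observation. For \eqref{eq:E1}, apply Proposition \ref{prop:KL} to its first $r+1$ standardized principal components. For \eqref{eq:E2}, apply it to $a\sum_{j\le r}\lambda_j^{-1/2}u_ju_j^\top x+Qx$. This vector has covariance $a^2P+Q\Sigma Q$, of norm $a^2$, and $q=\{T+(r+t)a^2\}/n\le C\nu^2$. The deviation is therefore at most $Ca\nu$, and two of its blocks give \eqref{eq:E2}. Finally, \eqref{eq:E3} is Bernstein's inequality, since $\|Qx\|^2$ has mean $T$ and sub-exponential norm at most $CT$. We take $C_1$ large enough that $C\sqrt{t/n}\le1/2$ in \eqref{eq:E1}.

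We record three consequences. First, let $\bar\mu=\|Q\hat\Sigma Q\|$. The Courant--Fischer principle, \eqref{eq:E1}, \eqref{eq:E2} and $\mu\sqrt{t/n}\le a\nu$ give, for a constant $C_2$,
\begin{equation}\label{eq:mu}
\max(\mu/2,\ \mu-C_2a\nu)\le\hat\mu\le\bar\mu\le\mu+C_2a\nu\le Ca^2 .
\end{equation}
Second, by \eqref{eq:E1}, for all $v$,
\begin{equation}\label{eq:energy}
\|\Sigma^{1/2}Pv\|^2\le2\|\hat\Sigma^{1/2}Pv\|^2\le4v^\top\hat\Sigma v+4\bar\mu\|v\|^2 .
\end{equation}
Third,
\begin{equation}\label{eq:small}
m\ge\mu/2\ \text{ and }\ \lambda-m\le4C_2a\nu\quad\Longrightarrow\quad\phi_m(\lambda)\le C\nu^2 .
\end{equation}
Indeed, $\phi_m(\lambda)\le C\min(a^2\nu^2/\mu,\,a\nu)$. Use the first bound if $\mu\ge\nu^2$ and the second otherwise.

\emph{Part (a).} Let $\hat T=\sum_{j>r}\lambda_j(\hat\Sigma)$. Ky Fan's principle gives $\hat T\le\tr(Q\hat\Sigma)\le2T$, and $t\hat\mu/n\le Cta^2/n\le C\nu^2$. Hence $\hat\nu\lesssim\nu$. By interlacing, $\hat T\ge\tr(Q\hat\Sigma)-r\bar\mu\ge T/2-Ca^2$. Since $a^2\le2\mu+T/n$ and $n\ge C_1$, this is at least $T/4-C\mu$. With $\hat\mu\ge\mu/2$ we get $T+t\mu\lesssim\hat T+t\hat\mu$.

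\emph{Part (b).} Let $(\hat\lambda,\hat u)$ be one of the leading $r$ eigenpairs of $\hat\Sigma$. It suffices to show $\phi_{\hat\mu}(\hat\lambda)\|Q\hat u\|^2\le C\nu^2$. If $\hat\lambda-\hat\mu\le4C_2a\nu$, use \eqref{eq:small}. Otherwise \eqref{eq:mu} gives $\hat\lambda-\bar\mu\ge(\hat\lambda-\hat\mu)/2>0$. The eigenvalue equation reads $(\hat\lambda I-Q\hat\Sigma Q)Q\hat u=QEP\hat u$. By \eqref{eq:E2} and \eqref{eq:energy},
\[
\|Q\hat u\|\le\frac{C\nu\|\Sigma^{1/2}P\hat u\|}{\hat\lambda-\bar\mu}\le\frac{C\nu\hat\lambda^{1/2}}{\hat\lambda-\hat\mu},
\]
as required.

\emph{Part (c).} Put $D=\hat A+\nu^2I$, which commutes with $\hat\Sigma$. Since $A=\sum_{j\le r}\phi_\mu(\lambda_j)u_ju_j^\top$, it suffices to show
\begin{equation}\label{eq:goal}
\phi_\mu(\lambda_j)\,u_j^\top D^{-1}u_j\le C,\qquad j\le r .
\end{equation}
Let $\delta=\lambda_j-\mu$. If $\delta\le4C_2a\nu$, use \eqref{eq:small}. Otherwise let $J$ be the spectral projector of $\hat\Sigma$ for the eigenvalues at most $\mu+\delta/2$. By \eqref{eq:mu}, $\mu+\delta/2-\hat\mu\ge\delta/4$. As $\phi_{\hat\mu}$ is nondecreasing, the eigenvalues of $D$ on $\ran J^\perp$ are at least $\delta^2/(16\lambda_j)$. Hence
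\[
\|D^{-1/2}J^\perp u_j\|^2\le16\lambda_j/\delta^2 .
\]
From $(\hat\Sigma-\lambda_jI)u_j=Eu_j$ we also get
\[
\|D^{-1/2}Ju_j\|\le(2/\delta)\|D^{-1/2}Eu_j\| .
\]
To bound the right side, note that $\lambda\le\phi_m(\lambda)+2m$, so $\hat\Sigma\preceq\hat A+2\hat\mu I$. Together with \eqref{eq:mu} and \eqref{eq:energy}, this gives $(t/n)\|\Sigma^{1/2}Pv\|^2\le Cv^\top Dv$. By \eqref{eq:E1} and \eqref{eq:E2}, for every $v$,
\[
|v^\top Eu_j|\le C\sqrt{\lambda_j}\,\big(\sqrt{t/n}\,\|\Sigma^{1/2}Pv\|+\nu\|v\|\big)\le C\sqrt{\lambda_j}\,\|D^{1/2}v\| .
\]
Thus $\|D^{-1/2}Eu_j\|^2\le C\lambda_j$. Altogether $u_j^\top D^{-1}u_j\le C\lambda_j/\delta^2$, which is \eqref{eq:goal}. \qed

\subsection{Proof of Lemma \ref{lem:ft}}

Let $\zeta=C_0\hat\nu^2$. If $\tau\|Q\Pi\|^2\le\nu^2$, then parts (a) and (b) of Lemma \ref{lem:info} give
\[
\lambda_{r+1}(\hat A+\tau\Pi)\le\|Q(\hat A+\tau\Pi)Q\|\le C\nu^2\le\zeta
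\]
for large $C_0$. Hence $\hat\tau\ge\nu^2/\|Q\Pi\|^2$.

If $\hat\tau<\infty$, continuity gives $\|\hat P^\perp(\hat A+\hat\tau\Pi)\hat P^\perp\|\le\zeta$. So $\|\hat P^\perp\hat A\hat P^\perp\|\le\zeta$ and $\|\hat P^\perp\Pi\|^2\le\zeta/\hat\tau\le C\|Q\Pi\|^2$.

If $\hat\tau=\infty$, then $\hat P^\perp\Pi=0$. For every $\tau>0$, the leading rank-$r$ projector $P_\tau$ of $\hat A+\tau\Pi$ has $\|P_\tau^\perp\hat AP_\tau^\perp\|\le\zeta$ and $\|P_\tau^\perp\Pi\|^2\le\zeta/\tau$. A limit point $P_\infty$ therefore satisfies $P_\infty\succeq\Pi$ and $\|P_\infty^\perp\hat AP_\infty^\perp\|\le\zeta$. By the Courant--Fischer principle, $\hat P$ minimizes this norm among rank-$r$ projectors that dominate $\Pi$. So again $\|\hat P^\perp\hat A\hat P^\perp\|\le\zeta$.

In both cases, part (c) yields $\|\hat P^\perp A\hat P^\perp\|\le C\nu^2$. \qed

\section{Proof of Corollary \ref{cor:old}}

We have $\nu^2\lesssim\tr\Sigma/n_0$, and $\mu+\delta_\p\le\lambda_1$ when $\delta_\p$ is finite. Since $\tilde n_0^{-1/2}=(r\lambda_1\tr\Sigma/n_0)^{1/2}/\delta_0$, the last two inequalities follow.

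Let $w_0=\tilde n_0/(\tilde n_0+\tilde N)$. If $w_0\le g_0/2$, then \eqref{eq:oldid} gives $1-g\le(1-g_0)/(1-w_0)\le1-g_0/2$, and also $\tilde N\ge\tilde n_0$. Hence $s_g\lesssim\sGB$, and \eqref{eq:Rbound} proves the claim. If $w_0>g_0/2$, then $\cR(\nu,s_g)\le\nu\ell(\delta_0)\lesssim\tilde n_0^{-1/2}\lesssim\sGB$. \qed

\section{Proof of Theorems \ref{theo:main} and \ref{theo:nora}}

Both theorems follow from a bound for fixed inputs.

\begin{lemma}[Working subspace]\label{lem:work}
Let $\Pi\preceq V$ be fixed projectors of ranks at most $r$ and $m$. Let $y,y'\in(0,\infty]$ satisfy $y\ge\|V^\perp P^\s\|$ and $y'\ge\|\Pi-P^\s\|$. Put $\sigma_m^2=(m+t)\mu/n_0$ and $\beta_y=\sqrt\omega\,\cR(\nu,y)$. If $1\le t\le n_0/C_1$, then with probability at least $1-6e^{-t}$ the output $\hat P$ of Algorithm \ref{alg:main} satisfies
\[
\|\hat P-P\|\le C\{\cR(\nu,y)+\beta_y+\cR(\sigma_m,y'+\beta_y)\},
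\]
where $C$ does not depend on $m$.
\end{lemma}

We apply this conditionally on the sources. For Theorem \ref{theo:main}, $m=2r_{\max}$ and $\sigma_m\asymp\sigma$. By Lemma \ref{lem:src} and Markov's inequality, the values $y=Cs/\alpha$ and $y'=Cs_g/\alpha$ are admissible with probability at least $1-\alpha$. The scaling property of $\cR$ gives \eqref{eq:main}.

For Theorem \ref{theo:nora}, take $m=Kr_{\max}$ and $y'=\infty$. The matrix $\hat W$ formed from $\cI$ has its range in $\ran V$. Hence $\|V^\perp P^\s\|\le\|(I-\hat W)P^\s\|$, and $y=Cs/\alpha$ is again admissible with probability at least $1-\alpha$. Finally, $\cR(\sigma_m,\infty)\le\sigma_m\ell(\delta_0)$. \qed

The proof of Lemma \ref{lem:work} uses a deterministic fact. Its first part is an energy estimate of the kind familiar for the Rayleigh--Ritz method. Its second part says that compression preserves the information in every direction, up to a constant factor.

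\begin{lemma}[Compression]\label{lem:ritz}
Let $H$ be a subspace and $\rho=\|P_H^\perp P\|$. Suppose $(1+\omega)\rho^2\le c$ for a sufficiently small $c$. Let $\Sigma_H$ be the compression of $\Sigma$ to $H$, let $Z$ be its leading rank-$r$ projector, and let $Y$ project onto $\ran(P_HP)$. Then:
\begin{enumerate}
\item[\rm(a)] $\lambda_r(\Sigma_H)\ge\mu+\delta_0/2$, $\|Y-P\|=\rho$, $P_H-Y\preceq Q$, and $\|Z-Y\|\le\sqrt{r\omega}\,\rho$;
\item[\rm(b)] $z^\top\phi_\mu(\Sigma_H)z\ge z^\top Az/8$ for all $z\in\ran Z$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:work}}

Halving the sample changes $\nu$ and the required $C_1$ only by constant factors. Apply Lemma \ref{lem:info} to the first half. The range of the corresponding $\hat A$ lies in $H$, so part (c) gives $\|P_H^\perp AP_H^\perp\|\le C\nu^2$. Also $\|P_H^\perp P^\s\|\le y$. By \eqref{eq:basic},
\[
\rho=\|P_H^\perp P\|\le C\cR(\nu,y).
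\]
If $(1+\omega)\rho^2>c$, the claimed bound is trivial. Otherwise Lemma \ref{lem:ritz} applies, and
\begin{equation}\label{eq:ZP}
\|Z-P\|\le\min[1/2,\ C\{\cR(\nu,y)+\beta_y\}].
\end{equation}
If $\dim H=r$, then $\hat P=Z$ and we are done. Assume $\dim H>r$ and put $\bar y=y'+\beta_y$. Since $\ran\Pi\subseteq H$ and $P_H-Y\preceq Q$,
\[
\|Z^\perp\Pi\|\le\|(P_H-Y)\Pi\|+\|Z-Y\|\le\|Q\Pi\|+C\beta_y\le C\bar y .
\]

Condition on the first half. The second half, projected onto $H$, is a sub-Gaussian sample with positive definite covariance $\Sigma_H$ and principal projector $Z$. By interlacing, $\mu_H:=\lambda_{r+1}(\Sigma_H)\le\mu$. As $\dim H\le m+r$, the noise level $\nu$ of this sample is at most $C\sigma_m$. Its information matrix satisfies $\phi_{\mu_H}(\Sigma_H)\succeq A_H:=\phi_\mu(\Sigma_H)$, and $\ran A_H=\ran Z$. By Lemmas \ref{lem:info} and \ref{lem:ft}, with conditional probability at least $1-3e^{-t}$,
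\[
\|\hat P^\perp A_H\hat P^\perp\|\le C\sigma_m^2,\qquad
\|\hat P^\perp Z\Pi\|\le\|\hat P^\perp\Pi\|+\|Z^\perp\Pi\|\le C\bar y .
\]
Thus $G=Z+A_H/\sigma_m^2+Z\Pi Z/\bar y^2$ has range $\ran Z$ and satisfies $\|\hat P^\perp G\hat P^\perp\|\le C$.

For a unit vector $z\in\ran Z$ we have $\|P^\s z\|\le\|\Pi z\|+\bar y$ and $\|Pz\|\ge1/2$. With Lemma \ref{lem:ritz}(b), this gives
\[
z^\top Gz\gtrsim z^\top(P+A/\sigma_m^2+P^\s/\bar y^2)z\gtrsim\cR(\sigma_m,\bar y)^{-2}.
\]
Now \eqref{eq:basic} yields $\|\hat P-Z\|\le C\cR(\sigma_m,\bar y)$. Adding \eqref{eq:ZP} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:ritz}}

Write $\Sigma-\mu I=S_+-S_-$, where $S_+=(\Sigma-\mu I)P\succeq\delta_0P$ and $0\preceq S_-\preceq\omega\delta_0Q$.

\emph{Part (a).} As $\rho<1$, the projector $Y$ has rank $r$. Since $YP=P_HP$, we have $\|Y-P\|=\rho$. A vector of $H$ is orthogonal to $\ran(P_HP)$ exactly when it is orthogonal to $\ran P$, so $P_H-Y\preceq Q$. A unit vector $v\in\ran Y$ satisfies
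\[
v^\top(S_+-S_-)v\ge\delta_0(1-\rho^2)-\omega\delta_0\rho^2\ge\delta_0/2 ,
\]
which gives the eigenvalue bound.

Let $z$ be one of the leading $r$ unit eigenvectors of $\Sigma_H$, with eigenvalue $\mu+\theta$, so $\theta\ge\delta_0/2$. Write $z=v+q$ with $v=Yz$. Then $q\in H$ and $S_+q=0$. Testing the eigenvalue equation against $q$ gives
\[
\theta\|q\|^2+\|S_-^{1/2}q\|^2=-q^\top S_-v\le\|S_-^{1/2}q\|\sqrt{\omega\delta_0}\,\rho .
\]
Hence $\|S_-^{1/2}q\|\le\sqrt{\omega\delta_0}\,\rho$ and $\theta\|q\|^2\le\omega\delta_0\rho^2/4$. Summing over the $r$ eigenvectors, we obtain $\|Z-Y\|\le\sqrt{r\omega}\,\rho$ and
\begin{equation}\label{eq:SZ}
\|ZS_-Z\|\le4r\omega\delta_0\rho^2 .
\end{equation}

\emph{Part (b).} For small $c$, part (a) gives $\|Z-P\|\le1/2$. Fix $z\in\ran Z$, and put $\kappa^2=z^\top Az$ and $u=\Sigma^{-1}S_+z\in\ran P$. Then $u^\top S_+z=u^\top\Sigma u=\kappa^2$. Choose $w\in\ran Z$ with $Pw=u$. We have $\|Qw\|\le\|u\|$, so
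\[
w^\top\Sigma w\le2\kappa^2,\qquad \|w\|\le2\kappa/\sqrt{\lambda_r},\qquad \|z\|\le2\|Pz\|\le2\kappa\sqrt{\lambda_r}/\delta_0 .
\]
By \eqref{eq:SZ}, $|w^\top S_-z|\le16r\omega\rho^2\kappa^2\le\kappa^2/2$. The space $\ran Z$ is invariant under $\Sigma_H$, with eigenvalues above $\mu$. The Cauchy--Schwarz inequality on this space gives
\[
\kappa^2/2\le w^\top(\Sigma-\mu I)z\le(w^\top\Sigma w)^{1/2}\{z^\top\phi_\mu(\Sigma_H)z\}^{1/2}\le\sqrt2\,\kappa\,\{z^\top\phi_\mu(\Sigma_H)z\}^{1/2}.
\]
This proves (b). \qed

\section{Proof of Theorem \ref{theo:lower}}

On $\Theta(M,h,g)$ we have $\omega=0$, $\tr\Sigma_k^*\asymp p$ for $k\in\cI$, and $\pe\asymp p$. For $t=5$, also $\nu\asymp\sqrt{p/n_0}$ and $\sigma\asymp n_0^{-1/2}$. Write
\[
y_1=h+\tilde N^{-1/2},\qquad y_2=\{h+(p\tilde N)^{-1/2}\}/\sqrt g .
\]
Under \eqref{eq:K}, $s\lesssim y_1$ and $s_g\lesssim\max(y_1,y_2)$. Hence $\cR(\nu,s)+\cR(\sigma,s_g)\lesssim\Psi$, and the upper bound is Theorem \ref{theo:main} with $\alpha=1/16$.

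We prove the lower bound for each term of $\Psi$ separately. Both arguments use the same rotation of the target, and the standard Fano and two-point bounds \citep[Chapter 2]{tsybakov2009}.

\subsection{Rotating the least informed direction}

Fix $U_0$, and let $S$ be the span of its first $r_\s$ columns. Given $(x,y)$, choose a unit vector $a=(a_\s,a_\p)\in\mathbb{R}^r$ with
\[
\cR(x,y)^{-2}=1+a^\top M^2(I+M)^{-1}a/x^2+\|a_\s\|^2/y^2 .
\]
Let $u=U_0a$ and $\vartheta=c_1\cR(x,y)$, where $c_1$ is a small constant. For a unit vector $\xi\perp\ran U_0$, let $O_\xi$ rotate $u$ towards $\xi$ by the angle $\vartheta$ and fix the orthogonal complement of their plane. The rotated target has frame $O_\xi U_0$, the same matrix $M$, projector $P_\xi$ and shared subspace $S_\xi=O_\xi S$. Since $(O_\xi-I)U_0=(O_\xi u-u)a^\top$,
\begin{equation}\label{eq:shift}
\|P_{S_\xi}-P_S\|_F\le\sqrt2\,\vartheta\|a_\s\|\le\sqrt2\,c_1\min(1,y).
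\end{equation}

Put $\Gamma=M(I+M)^{-1}$ and $\kappa=1-\cos\vartheta\le\vartheta^2/2$. Then $\Sigma^{-1}=I-U_0\Gamma U_0^\top$ and $U_0^\top O_\xi U_0=I-\kappa aa^\top$. The Kullback--Leibler divergence of the rotated target sample from the original one is therefore
\begin{equation}\label{eq:KL0}
\frac{n_0}2\big\{2\kappa\,a^\top\Gamma Ma-\kappa^2(a^\top\Gamma a)(a^\top Ma)\big\}\le\frac{c_1^2n_0x^2}2 .
\end{equation}
Replacing the projector of source $k$ by $P_k'$ contributes the divergence
\begin{equation}\label{eq:KLk}
\frac{n_k\theta_k^2}{4(1+\theta_k)}\|P_k'-P_k^*\|_F^2\le Cp\,\tilde n_k\|P_k'-P_k^*\|_F^2 .
\end{equation}

If $g>0$, divide the sources into two groups, each of weight at least $1/3$. This is possible because $\max_kw_k\le2/3$. If $g=0$, put all sources in the first group. Fix $r_{\max}$-dimensional subspaces $F_1,F_2$ that are orthogonal to each other and to $\ran U_0$. We always take $\xi\perp F_1\oplus F_2$.

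\subsection{The first term}

Take $(x,y)=(\sqrt{p/n_0},y_1)$. In the reference model, every source has shared subspace $S$, and the sources in group $j$ have private subspaces inside $F_j$. The condition on $g$ then holds.

By the Varshamov--Gilbert bound, there is a set of at least $e^{cp}$ admissible vectors $\xi$ with mutual distances at least $1/2$. For each $\xi$, rotate the target. If $h\ge\tilde N^{-1/2}$, leave the sources unchanged; by \eqref{eq:shift}, condition \eqref{eq:h} holds for small $c_1$. If $h<\tilde N^{-1/2}$, change the shared subspace of every source to $S_\xi$ and keep the private subspaces. In either case the model belongs to $\Theta(M,h,g)$. By \eqref{eq:shift}--\eqref{eq:KLk}, its divergence from the reference model is at most $Cc_1^2p$. Moreover,
\[
\|P_\xi-P_{\xi'}\|_F\ge\|(P_\xi-P_{\xi'})u\|=\cos\vartheta\sin\vartheta\,\|\xi-\xi'\|\gtrsim\vartheta .
\]
For small $c_1$ and large $p$, Fano's inequality shows that any estimator has error at least $c\cR(x,y)$ with probability at least $1/4$ in one of these models.

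\subsection{The second term}

Take $(x,y)=(n_0^{-1/2},y_2)$ and a single $\xi$. Write $S'=S_\xi$. We hide the rotation in a direction that is almost common to the private subspaces of the sources. This idea is used for shared subspace estimation by \citet{yang2025estimating} and \citet{song2026bias}.

Since $(O_\xi-I)U_0$ has rank one, there is a subspace $D\subseteq\ran U_0\oplus\spn(\xi)$ of dimension $r_\s+1$ that contains $S$ and $S'$. Let $e,e'$ be unit normals of $S,S'$ in $D$, with $\langle e,e'\rangle\ge0$. As $P_S-P_{S'}=e'e'^\top-ee^\top$, \eqref{eq:shift} gives
\[
\|e-e'\|\le\|P_S-P_{S'}\|_F\le\sqrt2\,c_1\min(1,y_2).
\]
Choose unit vectors $f_j\in F_j$. For a source $k$ in group $j$, choose a subspace $F_k'\subset F_j$ of dimension $r_k-r_\s-1$ that is orthogonal to $f_j$. Define $\gamma\in[0,\pi/2]$ by $\sin^2\gamma=18g$, and put
\[
q_j=\cos\gamma\,e+\sin\gamma\,f_j,\qquad q_j'=\cos\gamma\,e'+\sin\gamma\,f_j,
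\]
\[
\mathcal U_k=S\oplus\spn(q_j)\oplus F_k',\qquad \mathcal U_k'=S'\oplus\spn(q_j')\oplus F_k' .
\]
Within $D\oplus\spn(f_j)$, the hyperplanes $S\oplus\spn(q_j)$ and $S'\oplus\spn(q_j')$ have unit normals $\sin\gamma\,e-\cos\gamma\,f_j$ and $\sin\gamma\,e'-\cos\gamma\,f_j$. Let $O_j$ be the plane rotation that takes the second normal to the first. Then
\begin{equation}\label{eq:Oj}
O_j\,\mathcal U_k'=\mathcal U_k,\qquad \|O_j-I\|=\sin\gamma\,\|e-e'\|=:\Delta,
\end{equation}
and $O_j$ moves any projector by at most $2\Delta$ in Frobenius norm. We have
\[
\Delta\le\sqrt2\,c_1\sin\gamma,\qquad \Delta\le6c_1\{h+(p\tilde N)^{-1/2}\}.
\]

We check the condition on $g$ as follows. Suppose that $g>0$ and that the private subspaces in group $j$ are $\spn(\bar q_j)\oplus F_k'$, where $\bar q_1,\bar q_2\in D\oplus\spn(f_1,f_2)$ are unit vectors at angle $\psi$. Let $\pi_1,\pi_2$ be the group weights. On a plane containing $\bar q_1,\bar q_2$, the matrix $\sum_j\pi_j\bar q_j\bar q_j^\top$ has trace $1$ and determinant $\pi_1\pi_2\sin^2\psi$. Hence
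\[
\Big\|\sum_kw_kP_k^\p\Big\|\le\max\{2/3,\ 1-(2/9)\sin^2\psi\},
\]
which is at most $1-g$ if $\sin\psi\ge(\sin\gamma)/2$. The pairs $(q_1,q_2)$ and $(q_1',q_2')$ have $\cos\psi=\cos^2\gamma$, so $\sin\psi\ge\sin\gamma$. The pair $(O_1q_1',O_2q_2')$ has $\sin\psi\ge\sin\gamma-2\Delta\ge(\sin\gamma)/2$. All three pairs are therefore admissible.

The first hypothesis has the original target and source subspaces $\mathcal U_k$. The second has the rotated target, with sources chosen as follows.
\begin{itemize}
\item If $h\le(p\tilde N)^{-1/2}$, use the subspaces $\mathcal U_k'$, with shared part $S'$. By \eqref{eq:KLk} and \eqref{eq:Oj}, the sources contribute a divergence of at most $Cp\tilde N\Delta^2\le Cc_1^2$.
\item If $h>(p\tilde N)^{-1/2}$, keep the subspaces $\mathcal U_k$, but decompose them into the shared part $O_jS'$ and the private part $\spn(O_jq_j')\oplus F_k'$. Condition \eqref{eq:h} holds because $2\Delta\le24c_1h$. The source distributions do not change.
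\end{itemize}
Both hypotheses belong to $\Theta(M,h,g)$. By \eqref{eq:KL0}, their total divergence is at most $Cc_1^2\le1/2$, so their total variation distance is at most $1/2$. The target projectors are $\sqrt2\sin\vartheta$ apart in Frobenius norm. The two-point bound gives an error of at least $c\cR(n_0^{-1/2},y_2)$ with probability at least $1/4$. \qed

\section{Proof of Proposition \ref{prop:omega}}

Let the source subspace be $D=\spn(e_1,e_2)$, and put $\delta=n^{-2/5}$, $\kappa=n^{-1/5}$ and $\vartheta=n^{-1/20}$. For a unit vector $\xi\perp D$ and $b\in\{0,\sqrt{\kappa\delta}\}$, let $\Sigma_{b,\xi}$ be the identity on $\{e_1,e_2,\xi\}^\perp$. In the basis $(e_1,e_2,\xi)$, let it equal
\[
(1+\kappa)I_3+\begin{pmatrix}0&\delta\vartheta&0\\ \delta\vartheta&-2\delta&b\\ 0&b&-\kappa\end{pmatrix}.
\]
For $b=0$ this matrix does not depend on $\xi$, and we call it $\Sigma_\circ$.

The lower $2\times2$ block of the second summand has one eigenvalue asymptotic to $-\kappa$. The other is asymptotic to $-2\delta$ if $b=0$, and to $-\delta$ if $b^2=\kappa\delta$. By Weyl's inequality, the leading eigenvalue of $\Sigma_{b,\xi}$ is $1+\kappa+\theta$ with $|\theta|\le\delta\vartheta$. It follows that $\delta_0\asymp\delta$, $\mu\asymp\nu\asymp1$ and $\omega\asymp\kappa/\delta$. This gives the three stated orders.

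The leading eigenvector is proportional to $(1,v_2,v_3)$, where
\[
v_2=\frac{\delta\vartheta}{\theta+2\delta-b^2/(\kappa+\theta)},\qquad v_3=\frac{bv_2}{\kappa+\theta}.
\]
For $b=0$ we have $v_2\sim\vartheta/2$ and $v_3=0$. For $b^2=\kappa\delta$ we have $v_2\sim\vartheta$ and $v_3\sim n^{-3/20}$. So \eqref{eq:h} holds for large $n$, with the shared direction of the source taken along the projection of this eigenvector onto $D$. For every $\xi$, the two target projectors are at least $c\vartheta$ apart.

It remains to show that $\Sigma_\circ$ cannot be distinguished from the mixture of the $\Sigma_{b,\xi}$, with $b^2=\kappa\delta$ and $\xi$ uniform on the unit sphere of $D^\perp$. Put $w=\Sigma_\circ^{-1/2}e_2\in D$, so that $\|w\|\le1$. Then
\[
\Sigma_\circ^{-1/2}\Sigma_{b,\xi}\Sigma_\circ^{-1/2}=I+\Delta_\xi,\qquad \Delta_\xi=b(w\xi^\top+\xi w^\top).
\]
Let $\xi'$ be an independent copy of $\xi$. A Gaussian integral, as in \citet{cai2015optimal}, gives the $\chi^2$ divergence of the mixture from the null:
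\[
1+\chi^2=\E\det(I-\Delta_\xi\Delta_{\xi'})^{-n/2}
=\E\big(1-b^2\|w\|^2\langle\xi,\xi'\rangle\big)^{-n}
\le\E\exp\big(2nb^2|\langle\xi,\xi'\rangle|\big).
\]
The variable $\sqrt p\,\langle\xi,\xi'\rangle$ has bounded sub-Gaussian norm, and $nb^2/\sqrt p=n^{-1/10}$. Hence $\chi^2\to0$. The total variation distance tends to zero as well, and the two-point bound applied to the null and the mixture completes the proof. \qed

\end{document}
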